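# THE SOLUTION SELECTED BY TSENG'S ITERATES AS THE STEP-SIZE TENDS TO ZERO

Claude

*Autonomous unpublished manuscript*

The weak limit of Tseng's iterates can depend on the step-sizes. We ask whether it settles down as the step-sizes become small. We consider Lipschitz operators that are positive multiples of a continuous monotone operator, with a multiplier bounded above and away from zero on bounded sets. For solvable problems of this kind we bound the limiting distance between the selected solution and the ergodic mean of the monotone flow. The bound vanishes in finite dimension, and for odd monotone operators on symmetric sets. In contrast, every infinite-dimensional Hilbert space carries a compact skew-adjoint linear operator and a closed convex cone for which the selected solution has no weak limit as the step-size tends to zero. These examples also show that the constant in the bound is optimal.

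Keywords: Tseng's method, variational inequality, pseudo-monotone operator, solution selection, nonlinear ergodic theorem.

MSC2020: 47J20, 47H05, 47H20, 47J25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $P_C$ for the projection onto $C$ and $N_C$ for the normal cone.

**Definition 1.1.** *An operator $A:H\to H$ is monotone if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. It is pseudo-monotone on $C$ if, for $x,y\in C$, the inequality $\langle Ay,x-y\rangle\ge0$ entails $\langle Ax,x-y\rangle\ge0$.*

Let $Sol(C,A)$ be the solution set of the variational inequality
$$\text{find }\tilde x\in C\text{ with }\langle A\tilde x,x-\tilde x\rangle\ge0\quad\forall x\in C.\tag{1}$$
For an $L$-Lipschitz operator, Tseng's method [15] starts from $x^0\in C$ and computes
$$\begin{cases}y^n=P_C[x^n-\tau_nAx^n],\\ x^{n+1}=y^n+\tau_n(Ax^n-Ay^n).\end{cases}\tag{2}$$
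Tseng treated monotone operators. Boţ, Csetnek and Vuong [3] obtained weak convergence for pseudo-monotone, sequentially weakly continuous operators. Yao, Li and Zhu [16] replaced weak continuity by a demiclosedness property at zero, for steps bounded away from $0$ and $1/L$.

These theorems produce a weak limit $x^\dagger\in Sol(C,A)$ but do not say which solution it is. For a constant step $\tau$, denote it by $x^\dagger(\tau)$. Our question is the following.

*Does $x^\dagger(\tau)$ have a limit as $\tau\to0$, and if so, which solution is it?*

For monotone $A$ there is a natural candidate. The iteration discretizes the flow $-u'\in Au+N_C(u)$. This flow need not converge, but by the theorem of Baillon and Brézis [2] its time averages converge weakly to a solution $z$. The question is thus whether the limits $n\to\infty$ and $\tau\to0$ can be interchanged, with the flow read in the ergodic sense.

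The classical comparisons of discrete and continuous trajectories concern bounded time intervals [7], square-summable steps [12], or subdifferential flows, which have finite energy [8]; see the survey [13]. They do not decide this question. Already for a plane rotation, the flow stays on a circle while the iterates, for every small constant step, spiral into its centre. We are not aware of an earlier answer, even for the proximal point algorithm.

We prove two theorems.

* Theorem 3.1 covers monotone operators and their pseudo-monotone multiples, under conditions (C1)–(C3) below. It gives $\limsup_{\tau\to0}\|x^\dagger(\tau)-z\|\le\rho$, where $\rho$ measures how far long averages of the flow remain from $z$ in norm. In finite dimension $\rho=0$, so the two limits commute.
* Theorem 3.2 shows that in infinite dimension they need not commute, even for a compact skew-adjoint operator on a cone. There $x^\dagger(\tau)$ keeps returning close to every point of a segment of solutions whose length is $\|x^0\|$.

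Several ideas are borrowed. Reading (2) as an inexact proximal step is due to Solodov and Svaiter [14]. Averaging points of a monotone graph, with a covariance as the error, is the transportation formula of [6]. Chains of rotations at separated speeds occur in the counterexamples of Baillon [1] and Hundal [9]. Turning a vector through a right angle by many projections is a familiar device, used for instance in [10].

## 2. Preliminaries

In this section $M$ is a maximal monotone operator on $H$ with $M^{-1}(0)\ne\emptyset$, and $x^0\in\operatorname{dom}M$. The resolvent $J_\lambda=(I+\lambda M)^{-1}$ is nonexpansive.

**Lemma 2.1** ([4], [2]). *There is a unique Lipschitz curve $u:[0,\infty)\to H$ with $u(0)=x^0$ and $-u'(t)\in Mu(t)$ a.e. The distance between two such trajectories is nonincreasing. If $\gamma$ is Lipschitz, $r$ is locally integrable and $-\gamma'+r\in M\gamma$ a.e., then*
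$$\|u(t)-\gamma(t)\|\le\|u(0)-\gamma(0)\|+\int_0^t\|r(s)\|\,ds.$$
*As $R\to\infty$, the averages $\frac1R\int_0^Ru(s)\,ds$ converge weakly to a point $z\in M^{-1}(0)$.*

We call $z$ the *ergodic mean* of the flow. The next estimate is of the standard Crandall–Liggett type.

**Lemma 2.2.** *Let $0<\lambda_n\le\bar\lambda$, $p^0=x^0$, $p^{n+1}=J_{\lambda_n}p^n$ and $t_n=\lambda_0+\dots+\lambda_{n-1}$. Then*
$$\|p^n-u(t_n)\|^2\le\frac{\bar\lambda}{2}\int_0^{t_n}\|u'(t)\|^2dt.$$

*Proof.* Put $g^n=(p^n-p^{n+1})/\lambda_n\in Mp^{n+1}$, and $p(t)=p^{n+1}+(t_{n+1}-t)g^n$ on $[t_n,t_{n+1}]$. By monotonicity, almost everywhere on this interval,
$$\tfrac12\tfrac{d}{dt}\|p-u\|^2=-\langle g^n+u',p-u\rangle\le-(t_{n+1}-t)\langle g^n+u',g^n\rangle\le\tfrac{\bar\lambda}{4}\|u'\|^2.$$
Integration gives the claim. □

**Lemma 2.3.** *Let $\xi_1,\xi_2,\dots$ be independent exponential random variables with means $h_1,h_2,\dots$. Put $\Gamma_0=0$, $\Gamma_k=\xi_1+\dots+\xi_k$ and $\sigma_k^2=h_1^2+\dots+h_k^2$, and let $f_k$ be the density of $\Gamma_k$ for $k\geq1$.*

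(i) *For Lipschitz $v:[0,\infty)\to H$, we have $\mathbb Ev(\Gamma_k)-\mathbb Ev(\Gamma_{k-1})=h_k\,\mathbb Ev'(\Gamma_k)$.*

(ii) *We have $\sup f_k\le1/\sigma_k$, and $\int|f_k(s-a)-f_k(s)|\,ds\le2a/\sigma_k$ for $a\ge0$.*

(iii) *For $s\ge0$ and $a>0$, we have $\sum_{k=1}^\ell h_kf_k(s)f_k(s+a)\le2\min\{1/a,\,12\sigma_\ell^2/a^3\}$.*

*Proof.* For (i), condition on $\Gamma_{k-1}$ and use
$$\mathbb Ev(s+\xi_k)-v(s)=\int_0^\infty v'(s+t)\,\mathbb P(\xi_k>t)\,dt=h_k\,\mathbb Ev'(s+\xi_k).$$

The density $f_k$ is a convolution of log-concave densities, so it is log-concave and unimodal. A log-concave density of variance $\sigma^2$ is bounded by $1/\sigma$ [11, Lemma 5.5]. A unimodal density has total variation $2\sup f_k$. This proves (ii).

For (iii), let $m=\min\{f_k(s),f_k(s+a)\}$. By unimodality, $f_k\ge m$ on $[s,s+a]$. Hence $ma\le1$ and $ma^3/12\le\sigma_k^2$. Now use $f_k(s)f_k(s+a)\le m\,(f_k(s)+f_k(s+a))$ together with
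$$\sum_kh_kf_k(t)=\sum_k\mathbb P(\Gamma_{k-1}\le t<\Gamma_k)\le1.\qquad\square$$

The last lemma supplies long rotations that move steadily away from their starting point.

**Lemma 2.4.** *Let $N\ge2$ be an integer and $T=2\pi N$. There are a Euclidean space $X$, a skew-adjoint operator $S$ on $X$ with $\|S\|\le1$, and a curve $w(t)=\exp(-tS)w(0)$ of unit vectors with the following properties. The function $\kappa(t)=\langle w(t),w(0)\rangle$ is nonincreasing on $[0,T]$, and*
$$\kappa(T)=\kappa'(T)=0,\qquad\kappa(t)\le160/t^2\quad(0<t\le T).$$
*Consequently $w(0),w(T),w'(T)$ are mutually orthogonal, and $\langle w(t),w'(T)\rangle=\kappa'(T-t)\le0$ for $t\in[0,T]$.*

*Proof.* Write
$$\Phi(s)=\Big(\frac{\sin(Ns/2)}{\sin(s/2)}\Big)^4=a_0+2\sum_{j\geq1}a_j\cos js.$$
This trigonometric polynomial has degree $2N-2$. Its coefficients form the convolution of the symmetric unimodal sequence $(N-|j|)_+$ with itself, so $a_0\ge a_1\ge\cdots$. Put
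$$\Psi(t)=\int_t^\pi\Phi(s)\sin s\,ds=b_0+\sum_{j=1}^{2N-1}\frac{a_{j-1}-a_{j+1}}{j}\cos jt.$$
The function $\Psi$ is even and nonincreasing on $[0,\pi]$, with $\Psi(\pi)=\Psi'(\pi)=0$. Thus $\Psi\ge0$, so its mean $b_0$ is nonnegative. For $0<t\le\pi$ we have
$$\Psi(t)\le\int_t^\pi\frac{\sin s\,ds}{\sin^4(s/2)}\le\frac{2\pi^2}{t^2},\qquad\Psi(0)\ge\int_0^{\pi/N}\Big(\frac{2N}{\pi}\Big)^4\frac{2s}{\pi}\,ds=\frac{16N^2}{\pi^3}.$$
Define $\kappa(t)=\Psi(t/(2N))/\Psi(0)$. Then $\kappa(t)\le\pi^5/(2t^2)\le160/t^2$ on $(0,T]$.

Finally, $\kappa(t)=\sum_j\mu_j\cos\omega_jt$ with $\mu_j\ge0$, $\sum_j\mu_j=1$ and $0\le\omega_j<1$. Take $w(t)=(\sqrt{\mu_j}\cos\omega_jt,\ \sqrt{\mu_j}\sin\omega_jt)_j$. □

## 3. Main results

We work under the following conditions.

(C1): $A$ is $L$-Lipschitz continuous on $H$.

(C2): $Ax=\varphi(x)Fx$ for $x\in C$. Here $F:H\to H$ is monotone and continuous, and $\varphi:C\to(0,\infty)$ is bounded above and away from zero on bounded sets.

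(C3): $Sol(C,A)\ne\emptyset$.

The steps in (2) satisfy $0<\inf_n\tau_n\le\bar\tau:=\sup_n\tau_n<1/L$.

**Remark 3.1.** Condition (C2) makes $A$ pseudo-monotone on $C$, and $\varphi=1$ gives the monotone case. The Lipschitz condition is imposed on $H$ because $x^n$ can leave $C$.

The operator $M=F+N_C$ is maximal monotone, and $M^{-1}(0)=Sol(C,A)$. Let $u$ be its trajectory from $x^0$ and $z$ the ergodic mean. Define
$$v_R(t)=\frac1R\int_t^{t+R}u(s)\,ds,\qquad\rho=\inf_{R>0}\ \limsup_{t\to\infty}\|v_R(t)-z\|.$$
Neither $z$ nor $\rho$ involves $\varphi$ or the steps, and $\rho\le\|x^0-z\|$.

We first compare (2) with the proximal point algorithm, uniformly in $n$.

**Lemma 3.1.** *Assume* (C1)–(C3). *Then $\|x^n-\hat x\|$ is nonincreasing for each $\hat x\in Sol(C,A)$, and $x^n\rightharpoonup x^\dagger\in Sol(C,A)$. If $\lambda_n=\tau_n\varphi(y^n)$, $p^0=x^0$ and $p^{n+1}=J_{\lambda_n}p^n$, then*
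$$\|x^n-p^n\|\le\frac{\bar\tau L}{\sqrt{1-\bar\tau^2L^2}}\operatorname{dist}(x^0,Sol(C,A))\qquad\forall n\ge0.\tag{3}$$

*Proof.* Since $x^n-\tau_nAx^n-y^n\in N_C(y^n)$, we have $x^n-x^{n+1}\in\lambda_nMy^n$. Put $s^n=y^n-x^{n+1}$, so that $\|s^n\|\le\bar\tau L\|x^n-y^n\|$. We use the identity
$$\|b\|^2-\|a\|^2=\|b-c\|^2-\|a-c\|^2-2\langle a-b,c\rangle.\tag{4}$$
With $a=x^n-\hat x$, $b=x^{n+1}-\hat x$ and $c=y^n-\hat x$, monotonicity gives the usual estimate
$$\|x^{n+1}-\hat x\|^2\le\|x^n-\hat x\|^2-(1-\bar\tau^2L^2)\|x^n-y^n\|^2.\tag{5}$$
Hence $\{y^n\}$ is bounded, $\inf_n\lambda_n>0$, and $(x^n-x^{n+1})/\lambda_n\to0$. The graph of $M$ is sequentially weak-strong closed, so every weak cluster point is a solution. Opial's lemma yields weak convergence.

Now apply (4) with $a=x^n-p^n$, $b=x^{n+1}-p^{n+1}$ and $c=y^n-p^{n+1}$. Again $\langle a-b,c\rangle\ge0$ by monotonicity, so
$$\|x^{n+1}-p^{n+1}\|^2\le\|x^n-p^n\|^2+\|s^n\|^2.$$
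Summing and using (5) proves (3). □

**Theorem 3.1.** *Assume* (C1)–(C3) *and fix $x^0\in C$. For every $\varepsilon>0$ there is $\tau_*\in(0,1/L)$ such that the weak limit of* (2) *satisfies*
$$\|x^\dagger-z\|\le\rho+\varepsilon$$
*whenever $0<\inf_n\tau_n\le\sup_n\tau_n\le\tau_*$.*

*Proof.* It suffices to obtain the bound $\rho+6\varepsilon$. Put $B=\|x^0-z\|$, so that $\|u(t)-z\|\le B$. Let $\Lambda$ be a Lipschitz constant of $u$, and set $g=-u'$. Choose $R$ with $\limsup_t\|v_R(t)-z\|\le\rho+\varepsilon$, and then $K\ge1$ with $2BR/\sqrt K\le\varepsilon$.

The function $\psi(s,t)=\langle g(s)-g(t),u(s)-u(t)\rangle$ is nonnegative almost everywhere. For fixed $a>0$ we have $\psi(s,s+a)=-\frac12\frac{d}{ds}\|u(s+a)-u(s)\|^2$. Therefore
$$d_T(a):=\int_T^\infty\psi(s,s+a)\,ds\le\tfrac12\min\{\Lambda^2a^2,4B^2\},$$
and $d_T(a)$ decreases to $0$ as $T\to\infty$. Put $\mu(a)=\min\{1/a,\,24K/a^3\}$. By dominated convergence we can fix $T_0$ such that
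$$4\int_0^\infty\mu(a)\,d_{T_0}(a)\,da\le\varepsilon^2,\qquad\sup_{t\ge T_0}\|v_R(t)-z\|\le\rho+2\varepsilon.\tag{6}$$

If $\bar\tau L\le1/2$, then (5) gives $\|y^n-z\|\le3B$. So $\bar\lambda:=\sup_n\lambda_n\le\beta\bar\tau$, with $\beta$ independent of the steps. Choose $\tau_*\le1/(2L)$ so small that $\bar\lambda\le1$, that $\bar\lambda\Lambda^2(T_0+1)\le2\varepsilon^2$, and that the right side of (3) is at most $\varepsilon$.

Let $m$ be the first index with $T:=t_m\ge T_0$. By Lemma 2.2,
$$\|p^m-u(T)\|\le\varepsilon.\tag{7}$$
From this time on we compare $p^n$ with averages of the flow. Use Lemma 2.3 with $h_k=\lambda_{m+k-1}$. Let $\ell$ be the first index with $\sigma_\ell^2\ge K$. It exists because $\inf_n\lambda_n>0$, and it satisfies $\sigma_\ell^2\le2K$. Put
$$W^k=\mathbb Eu(T+\Gamma_k),\qquad G^k=\mathbb Eg(T+\Gamma_k).$$
By Lemma 2.3(i), $W^{k-1}-W^k=h_kG^k$.

Let $\Gamma_k'$ be an independent copy of $\Gamma_k$. For $\hat g\in Mp$ and $k\geq1$, monotonicity gives
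$$0\le\mathbb E\langle\hat g-g(T+\Gamma_k),\,p-u(T+\Gamma_k)\rangle=\langle\hat g-G^k,p-W^k\rangle+\tfrac12\mathbb E\psi(T+\Gamma_k,T+\Gamma_k').$$
Take $p=p^{m+k}$ and $\hat g=(p^{m+k-1}-p^{m+k})/h_k$. With $\Delta^k=p^{m+k}-W^k$, we obtain
$$\|\Delta^k\|^2\le\|\Delta^{k-1}\|^2+h_k\,\mathbb E\psi(T+\Gamma_k,T+\Gamma_k').$$
By Lemma 2.3(iii) and (6), the sum of the error terms over $1\le k\le\ell$ is
$$2\int_0^\infty\!\!\int_0^\infty\psi(T+s,T+s+a)\sum_{k=1}^\ell h_kf_k(s)f_k(s+a)\,ds\,da\le4\int_0^\infty\mu(a)\,d_T(a)\,da\le\varepsilon^2.$$
Together with (7), this gives $\|p^{m+\ell}-W^\ell\|\le2\varepsilon$.

By Lemma 2.3(ii), for $0\le a\le R$ we have
$$\|\mathbb Eu(T+\Gamma_\ell+a)-W^\ell\|\le2BR/\sigma_\ell\le\varepsilon.$$
Averaging over $a$ gives $\|\mathbb Ev_R(T+\Gamma_\ell)-W^\ell\|\le\varepsilon$. Hence $\|W^\ell-z\|\le\rho+3\varepsilon$ by (6), and $\|x^{m+\ell}-z\|\le\rho+6\varepsilon$ by (3). Since $z$ is a solution, this bound persists for all later iterates and passes to their weak limit. □

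**Corollary 3.1.** *Assume* (C1)–(C3) *and one of the following:*

(i) *the orbit $u([0,\infty))$ is relatively compact, as it is when $\dim H<\infty$ or $C$ is compact;*

(ii) *$C=-C$ and $F$ is odd.*

*Then $x^\dagger\to z$ in norm as $\sup_n\tau_n\to0$.*

*Proof.* We show that $\rho=0$. This belongs to classical nonlinear ergodic theory (compare [5]), and we include the arguments.

(i) If $\rho>0$, there are $R_j,t_j\to\infty$ such that $v_{R_j}(t_j)$ converges in norm to some $p\ne z$. For $\hat g\in My$ we have $\frac12\frac d{dt}\|u-y\|^2\le\langle\hat g,y-u\rangle$. Averaging over $[t_j,t_j+R_j]$ gives $\langle\hat g,y-p\rangle\ge0$, so $0\in Mp$ by maximality. Both $\|u(t)-p\|$ and $\|u(t)-z\|$ converge, and hence so does $\langle u(t),p-z\rangle$. Its limit equals both $\langle p,p-z\rangle$ and $\langle z,p-z\rangle$. Thus $p=z$, a contradiction.

(ii) Here $0$ is a solution and $-u$ is a trajectory. So $\|u(t)\|$ and $\|u(t+a)\pm u(t)\|$ are nonincreasing in $t$. It follows that, for $t'\ge t$ and $a\ge0$,
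$$|\langle u(t'+a),u(t')\rangle-\langle u(t+a),u(t)\rangle|\le\|u(t)\|^2-\lim_{s\to\infty}\|u(s)\|^2.$$
Thus $\langle u(t+a),u(t)\rangle$ tends to a limit $\chi(a)$, uniformly in $a$. Its Cesàro mean in $a$ is $\langle z,u(t)\rangle$, which tends to $\|z\|^2$ because $0$ and $z$ are solutions. So $\chi$ has Cesàro mean $\|z\|^2$, and
$$\lim_{t\to\infty}\|v_R(t)-z\|^2=\frac2{R^2}\int_0^R(R-a)\chi(a)\,da-\|z\|^2\longrightarrow0\quad(R\to\infty).\qquad\square$$

Without compactness or symmetry the limit may fail to exist. In the next theorem $L=1$, $\varphi=1$ and $F=A$.

**Theorem 3.2.** *Let $\dim H=\infty$ and $0<\varepsilon<1/2$. There are a compact linear operator $A$ with $A^*=-A$ and $\|A\|\le1$, a closed convex cone $C$, and orthogonal unit vectors $x^0,e\in C$ such that:*

(i) *$\mathbb R_+e\subset Sol(C,A)$ and $\|z\|\le\varepsilon$;*

(ii) *$\liminf_{\tau\to0}\|x^\dagger(\tau)-\alpha e\|\le\varepsilon$ for every $\alpha\in[0,1]$.*

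*In particular, $x^\dagger(\tau)$ has no weak limit as $\tau\to0$.*

The construction chains together long rotations, each stopped by a face of $C$. The flow crosses such a rotation almost without loss, whereas the iterates lose the rotating component. Repeating this makes the iterates nearly orthogonal to the flow. One further rotation then sends only the iterates to the ray $\mathbb R_+e$.

*Proof.* **Step 1: blocks.** Fix orthonormal vectors $x^0,e$ and let $H_0$ be their span. We build finite-dimensional spaces $H_0\subset H_1\subset\cdots$, skew-adjoint operators $S_i$, and polyhedral cones $K_i$.

The data of block $i$ are a subspace $E\subset H_{i-1}$ orthogonal to $e$, a polyhedral cone $D\subset E$, and an integer $N\ge2$. Take $X,S,w,\kappa$ and $T=T_i$ from Lemma 2.4. Embed $X\otimes E$ isometrically in $H$, with $w(0)\otimes v=v$ for $v\in E$, in one of two ways.

* In an *ordinary block*, $w(0)^\perp\otimes E$ is orthogonal to $H_{i-1}$.
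* In an *exit block*, $E=\mathbb Rb$ and $D=\mathbb R_+b$ for a unit vector $b$. We set $w(T)\otimes b=e$ and take $\{w(0),w(T)\}^\perp\otimes E$ orthogonal to $H_{i-1}$.

Let $S_i=S\otimes I$ on $X\otimes E$, and $S_i=0$ on its orthogonal complement. Put $H_i=H_{i-1}+X\otimes E$. We may also enlarge $H_i$, or $H_0$, by one dimension before defining the next block. Set
$$K_i=\{x:\langle x,w'(T)\otimes v\rangle\le0\ \ \forall v\in D\},$$
$$Z_i=\{x:0\in S_jx+N_{K_j}(x)\ \ \forall j\le i\},\qquad Z_0=H.$$
These sets have three properties.

(a) $Z_i$ is a closed convex cone, and $Z_i+H_i^\perp=Z_i$. Indeed, each $S_j+N_{K_j}$ is maximal monotone, has a cone as its zero set, and depends only on the component in $H_j$.

(b) $H_{i-1}\subset K_i$, since $w'(T)\otimes E$ is orthogonal to $H_{i-1}$.

(c) If $x\in Z_{i-1}$ and its projection onto $X\otimes E$ is $w(T)\otimes v$ with $v\in D$, then $x\in Z_i$. Indeed, $x\in K_i$ and $-S_ix=w'(T)\otimes v\in N_{K_i}(x)$. In particular, $e\in Z_i$ for all $i$.

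Let $x\in H_{i-1}$ with $x\perp e$ and $\|x\|\le1$. Write $x_E=P_Ex$ and $x_\perp=x-x_E$. Call $x$ *admissible* for block $i$ if
$$x,x_\perp\in Z_{i-1},\qquad x_E\in D,\qquad\langle x_E,v\rangle\ge0\quad\forall v\in D.$$
The *path* of an admissible $x$ is
$$\gamma_x(t)=\exp(-tS_i)x=x_\perp+w(t)\otimes x_E,\qquad0\le t\le T.$$
This path lies in $K_i$, because $\langle\gamma_x(t),w'(T)\otimes v\rangle=\kappa'(T-t)\langle x_E,v\rangle\le0$ for $v\in D$. Its projection onto $H_{i-1}$ is $\kappa(t)x+(1-\kappa(t))x_\perp$, plus a nonnegative multiple of $e$ in an exit block. By (a), the path therefore lies in the closed convex set
$$Y_i=\{y\in H_i\cap K_i\cap Z_{i-1}:\|y\|\le1\}.$$
By (c), both $\gamma_x(T)$ and $x_\perp$ belong to $Z_i$.

**Step 2: the operator.** Put
$$\eta_i=2^{-i-2}\varepsilon,\qquad c_1=\tfrac12,\qquad c_{i+1}=\frac{\eta_ic_i}{2T_i}.$$
Once all blocks are chosen, define
$$A=\sum_ic_iS_i,\qquad C=\bigcap_iK_i,\qquad M=A+N_C.$$
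Then $A$ is compact and skew-adjoint, with $\|A\|\le1$. By (b), $x^0,e\in C$ and $Y_i\subset C$. Since $e\in Z_i$ for all $i$, we have $-Ae\in N_C(e)$, so $\mathbb R_+e\subset Sol(C,A)$.

For $y\in Y_i$ and $j<i$ we have $-S_jy\in N_{K_j}(y)\subset N_C(y)$. Hence
$$c_iS_iy+r_i(y)\in My,\qquad r_i(y)=\sum_{j>i}c_jS_jy,\qquad\|r_i(y)\|\le\frac{\eta_ic_i}{T_i}.\tag{8}$$
This holds however the later blocks are chosen.

**Step 3: crossing a block.** Fix $\tau\in(0,1)$ and an admissible $x$ for block $i$. Write $J=J_\tau$, $h=c_i\tau$ and $T=T_i$. Suppose that $q^0=x$, that $q^1,\dots,q^n\in Y_i$, and that $nh\le T$. By (8),
$$q^k=J\big(q^k+hS_iq^k+\tau r_i(q^k)\big).$$
Since $J$ is nonexpansive and $n\tau\eta_ic_i/T\le\eta_i$, we get
$$\|J^nx-q^n\|\le\eta_i+\sum_{k=1}^n\|q^{k-1}-q^k-hS_iq^k\|.\tag{9}$$
We use (9) in two ways.

First take $n=\lfloor T/h\rfloor$ and $q^k=\gamma_x(kh)$. Each summand in (9) is at most $h^2/2$, and $\|q^n-\gamma_x(T)\|\le h$. Thus
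$$\|J^nx-\gamma_x(T)\|\le\eta_i+\tau T_i.\tag{10}$$

For the second use, note that $h$ does not depend on the integer $N$ of block $i$. We can therefore choose $R$, then $n$, and then $N$ so large that
$$\frac{(nh)^2}{T}+\Big(\frac{160}{R^2}+\frac{2R}{h\sqrt n}+\frac{2nh}{T}\Big)^{1/2}\le\eta_i.\tag{11}$$
With such an $N$, we call the block *$\tau$-damping*. Note that (11) implies $nh\le T$.

Let $\Gamma_k$ be as in Lemma 2.3, with all means equal to $h$. Put $q^k=\mathbb E\gamma_x(\min\{\Gamma_k,T\})\in Y_i$. Lemma 2.3(i) gives
$$q^{k-1}-q^k=hS_iq^k-h\,\mathbb P(\Gamma_k\ge T)\,S_i\gamma_x(T).$$
By Markov's inequality, $\mathbb P(\Gamma_k\ge T)\le nh/T$ for $k\le n$. So the sum in (9) is at most $(nh)^2/T$. With $\Gamma_n'$ an independent copy of $\Gamma_n$, Lemmas 2.4 and 2.3(ii) give
$$\|q^n-x_\perp\|^2\le\mathbb E\,\kappa\big(\min\{\Gamma_n,T\}-\min\{\Gamma_n',T\}\big)\le\frac{160}{R^2}+\frac{2R}{h\sqrt n}+\frac{2nh}{T}.$$
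Consequently, in a $\tau$-damping block,
$$\|J^nx-x_\perp\|\le2\eta_i.\tag{12}$$

**Step 4: choosing the blocks.** Let $\{\alpha_m\}\subset(0,1)$ have every point of $[0,1]$ as a cluster point. The blocks are chosen in rounds $m=1,2,\dots$. We write $Z$ for the most recently defined cone $Z_i$.

Round $m$ starts with a unit vector $U\in Z$ that lies in the current space $H_i$ and is orthogonal to $e$. In the first round, $U=x^0$. Choose angles $\delta_1,\dots,\delta_\nu\ge0$ with
$$\sum_j\delta_j=\frac\pi2,\qquad\prod_j\cos\delta_j=\alpha_m.$$
This is possible by continuity, since $\cos^\nu(\pi/(2\nu))\to1$. Next choose a step $\tau^{(m)}\in(0,1/m)$ so small that
$$\frac{\tau^{(m)}}{\sqrt{1-(\tau^{(m)})^2}}\le\frac\varepsilon4,\qquad\tau^{(m)}\Big(4\pi(\nu+1)+\sum_{i\text{ in earlier rounds}}T_i\Big)\le\frac\varepsilon4.\tag{13}$$
Enlarge the current space by a unit vector orthogonal to it. Let $\Pi$ be the plane spanned by this vector and $U$, and put $Q=U$. The vector $U$ will follow the flow, and $Q$ will follow the iterates with step $\tau^{(m)}$.

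For $j=1,\dots,\nu$ we add two blocks. Before they are added, $\Pi$ is orthogonal to $e$, the nonzero vectors $U,Q$ lie in $\Pi\cap Z$, and the angle between them is $\theta=\delta_1+\dots+\delta_{j-1}$.

*First block.* Take an ordinary block with $N=2$, $E=\Pi$ and
$$D=\{v\in\Pi:\langle v,U\rangle\ge0,\ \langle v,Q\rangle\ge0\}.$$
Both $U$ and $Q$ are admissible, since $\theta\le\pi/2$. Replace $\Pi,D,U,Q$ by their images under the isometry $v\mapsto w(T)\otimes v$. These images are orthogonal to the previous space. By (a) and (c), the whole new cone $D$ lies in $Z$.

*Second block.* Choose an orthonormal basis $a,b$ of $\Pi$ with
$$U=\sin(\theta+\delta_j)\,a+\cos(\theta+\delta_j)\,b,\qquad Q=\|Q\|(\sin\delta_j\,a+\cos\delta_j\,b).$$
All four coefficients are nonnegative, so $b\in D\subset Z$. Take an ordinary $\tau^{(m)}$-damping block with subspace $\mathbb Ra$ and cone $\mathbb R_+a$. Both $U$ and $Q$ are admissible. Replace $U$ by $\gamma_U(T)$, replace $Q$ by $Q_\perp=\|Q\|\cos\delta_j\,b$, and replace $\Pi$ by the span of $w(T)\otimes a$ and $b$. The new vectors lie in $\Pi\cap Z$ and make the angle $\theta+\delta_j$.

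After the $\nu$ pairs of blocks we have $Q\perp U$ and $\|Q\|=\alpha_m$. End the round with an exit block with $N=2$, subspace $\mathbb RQ$ and cone $\mathbb R_+Q$. Both vectors are admissible. The path of $Q$ ends at $\alpha_me$. The path of $U$ is constant, and $U$ starts the next round.

**Step 5: the flow.** Let $\gamma$ be the concatenation of the successive paths of $U$, where block $i$ is traversed as $t\mapsto\gamma_U(c_it)$ in time $T_i/c_i$. By (8) and Lemma 2.1,
$$\|u(t)-\gamma(t)\|\le\sum_i\eta_i=\frac\varepsilon4\qquad\forall t\ge0.$$
If block $i$ opens a round, then after this block $\gamma$ remains in $H_{i-1}^\perp$. Also, $\gamma$ is bounded and takes its values in $\bigcup_iH_i$. Hence $\gamma(t)\rightharpoonup0$, and $\|z\|\le\varepsilon/4$. This completes the proof of (i).

**Step 6: the iterates.** Take $\tau=\tau^{(m)}$. Apply (10) along the paths of $U$ in all rounds before round $m$. In round $m$ follow $Q$, using (12) in the damping blocks and (10) in the $\nu+1$ other blocks. The errors add, because $J_\tau$ is nonexpansive. By (13), there is an $n$ with
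$$\|J_\tau^nx^0-\alpha_me\|\le\frac\varepsilon4+2\sum_i\eta_i=\frac{3\varepsilon}4.$$
Since $0$ is a solution and $\|x^0\|=1$, (3) and (13) give $\|x^n-\alpha_me\|\le\varepsilon$. The point $\alpha_me$ is a solution, so Lemma 3.1 yields
$$\|x^\dagger(\tau^{(m)})-\alpha_me\|\le\varepsilon.$$
This proves (ii). Taking $\alpha=0$ and $\alpha=1$, we see that $\langle x^\dagger(\tau),e\rangle$ has lower limit at most $\varepsilon$ and upper limit at least $1-\varepsilon$. So there is no weak limit. □

**Remark 3.2.** In these examples $\rho\le1+\varepsilon$, while $\limsup_{\tau\to0}\|x^\dagger(\tau)-z\|\ge1-2\varepsilon$. Thus $\rho$ cannot be replaced in Theorem 3.1 by $c\rho$ with a universal constant $c<1$. Moreover, (5) forces $\|x^\dagger(\tau)\|\le1$, so the segment in (ii) is the entire part of the ray that the iterates could reach.

**Remark 3.3.** The operator in Theorem 3.2 is monotone and maps weakly convergent sequences to norm convergent ones. It therefore satisfies the continuity and demiclosedness hypotheses of [3] and [16].

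Stopping the construction early shows that Corollary 3.1(i) has no dimension-free rate.

**Corollary 3.2.** *For every sufficiently small $\tau>0$ there are a Euclidean space, a skew-symmetric matrix $A$ with $\|A\|\le1$, a polyhedral cone $C$ and a unit vector $x^0\in C$ such that $\|x^\dagger(\tau)-z\|\ge1/2$.*

*Proof.* Take $\varepsilon=1/4$, $\alpha_1=1/2$ and $\tau^{(1)}=\tau$. Stop after the first round and work in the last space $H_i$. The final vector $U$ is now a solution, so Step 5 gives $\|z-U\|\le1/4$. Step 6 gives $\|x^\dagger(\tau)-e/2\|\le1/4$. Finally, $U$ is a unit vector orthogonal to $e$, so $\|U-e/2\|\ge1$. □

## 4. Conclusions

Under (C1)–(C3), small steps make Tseng's method select the ergodic mean of the flow up to an error $\rho$. This error vanishes for relatively compact orbits and for odd problems. In infinite dimension the selected solution can oscillate indefinitely as the step decreases, even for a linear complementarity problem with a compact skew-adjoint operator. By (3), the conclusions for monotone $A$ also hold for the proximal point algorithm applied to $A+N_C$.

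Theorem 3.1 relies on the factorization in (C2) and does not cover all pseudo-monotone operators. We do not know whether $x^\dagger(\tau)$ converges as $\tau\to0$ for every solvable Lipschitz pseudo-monotone problem in finite dimension.

## REFERENCES

[1] J.-B. Baillon, *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$*, J. Funct. Anal., **28** (1978), 369–376.

[2] J.-B. Baillon and H. Brézis, *Une remarque sur le comportement asymptotique des semigroupes non linéaires*, Houston J. Math., **2** (1976), 5–7.

[3] R.I. Boţ, E.R. Csetnek and P.T. Vuong, *The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces*, European J. Oper. Res., **287** (2020), 49–60.

[4] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

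[5] R.E. Bruck, *On the almost-convergence of iterates of a nonexpansive mapping in Hilbert space and the structure of the weak ω-limit set*, Israel J. Math., **29** (1978), 1–16.

[6] R.S. Burachik, C.A. Sagastizábal and B.F. Svaiter, *ε-Enlargements of maximal monotone operators: theory and applications*, in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999, 25–43.

[7] M.G. Crandall and T.M. Liggett, *Generation of semi-groups of nonlinear transformations on general Banach spaces*, Amer. J. Math., **93** (1971), 265–298.

[8] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., **29** (1991), 403–419.

[9] H.S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., **57** (2004), 35–61.

[10] E. Kopecká and V. Müller, *A product of three projections*, Studia Math., **223** (2014), 175–186.

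[11] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms, **30** (2007), 307–358.

[12] G.B. Passty, *Preservation of the asymptotic behavior of a nonlinear contraction semigroup by backward differencing*, Houston J. Math., **7** (1981), 103–110.

[13] J. Peypouquet and S. Sorin, *Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time*, J. Convex Anal., **17** (2010), 1113–1163.

[14] M.V. Solodov and B.F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal., **7** (1999), 323–345.

[15] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., **38** (2000), 431–446.

[16] Y. Yao, H. Li and L.-J. Zhu, *Algorithmic analysis of Tseng's iterates for pseudo-monotone variational inequalities*.
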